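# A Short Proof of Penalty Convergence for the Legendre-Transformed Poisson–Boltzmann Electrostatics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the presence of a dielectric boundary, the Legendre-transformed Poisson–Boltzmann (LTPB) energy is minimized over electric displacements that obey Gauss' law in the molecular region. Huang and Li replaced this constraint by a quadratic penalty and stated that the penalized minimizers and minimum values converge. We give a short, self-contained proof, including the underlying existence and duality results. The setting is a bounded Lipschitz domain in $\mathbb R^3$, a square-integrable fixed charge density, a convex $C^2$ ionic term minimized at zero, and bounded Dirichlet data. The proof uses a midpoint inequality, a truncation, and a completion of the square. It needs neither weak compactness nor any cited regularity theorem, and it yields a first-order rate in $H(\mathrm{div})$. For unbounded Dirichlet data, we show that minimizers need not exist, and that convergence persists whenever strong duality is attained for all fixed charge densities and penalty parameters.

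**Key words and phrases:** Poisson–Boltzmann theory, Legendre transform, penalty method, duality, rate of convergence.

## 1 Introduction

The Poisson–Boltzmann (PB) theory describes a charged molecule in an ionic solution by an electrostatic potential $\phi$ on a region $\Omega\subset\mathbb R^3$. A dielectric boundary $\Gamma$ divides $\Omega$ into the molecular region $\Omega_-$ and the solvent region $\Omega_+$, with characteristic functions $\chi_-$ and $\chi_+$. The equilibrium potential maximizes

$$I_\Gamma[\phi]=\int_\Omega\Big[-\frac{\varepsilon}{2}|\nabla\phi|^2+f\phi-\chi_+B(\phi)\Big]dx \tag{1.1}$$

subject to $\phi=g$ on $\partial\Omega$; cf. [8, 9]. Here $\varepsilon$ is the dielectric coefficient, $f$ is the fixed charge density, and the convex function $B$ accounts for the mobile ions. The usual examples are $B(s)=\cosh s-1$ and $B(s)=s^2/2$.

Maggs [10] used the Legendre transform $B^*(\xi)=\sup_s[s\xi-B(s)]$ to turn the PB problem into a minimization over electric displacements $D$. For a system with a dielectric boundary, Ciotti and Li [2] showed that the dual problem is to minimize the LTPB functional

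$$J_\Gamma[D]=\int_\Omega\Big[\frac{|D|^2}{2\varepsilon}+\chi_+B^*(f-\nabla\cdot D)\Big]dx+\int_{\partial\Omega}gD\cdot n\,dS \tag{1.2}$$

over $V_\Gamma=\{D\in H(\mathrm{div},\Omega):\nabla\cdot D=f\text{ in }\Omega_-\}$. Huang and Li [4] removed the constraint by introducing, for $\mu>0$,

$$J_\mu[D]=J_\Gamma[D]+\frac1{2\mu}\int_{\Omega_-}(\nabla\cdot D-f)^2dx,\qquad I_\mu[\phi]=I_\Gamma[\phi]-\frac\mu2\int_{\Omega_-}\phi^2dx. \tag{1.3}$$

Their main theorem [4, Theorems 3.3–3.5] states that these two problems are dual. It also states that, as $\mu\searrow0$, the maximizers of $I_\mu$ converge in $H^1(\Omega)$, the minimizers of $J_\mu$ converge in $H(\mathrm{div},\Omega)$, and $\min J_\mu$ increases to $\min_{V_\Gamma}J_\Gamma$.

The proof in [4] refers to [8] for the existence and boundedness of the potentials, and to [2] for duality. It then extracts a weakly convergent subsequence of potentials and identifies its limit through upper and lower limits of energies. Strong convergence is recovered by splitting the energy and passing to further subsequences. The convergence in $H(\mathrm{div},\Omega)$ is presented as an immediate consequence. Its divergence part, however, requires $B'(\phi)$ to converge in $L^2(\Omega_+)$, which convergence in $H^1(\Omega)$ alone does not give when $B=\cosh-1$.

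In this work we prove the whole theorem directly. We take $\Omega$ bounded and Lipschitz, $\varepsilon$ between two positive constants, $f\in L^2(\Omega)$, $g\in H^1(\Omega)$, and $B\in C^2(\mathbb R)$ convex with $B\ge B(0)=0$. The results are as follows:

(1) If $I_\Gamma$ is finite at some admissible potential, a single midpoint inequality gives the existence, the uniqueness, and the $O(\mu)$ convergence of the maximizers. One displayed estimate, (2.7), replaces the compactness argument of [4].

(2) If $g$ is bounded on $\partial\Omega$, a truncation bounds the maximizers uniformly in $\mu$. One identity then gives the penalized and the constrained duality together, and the displacements and minimum values converge at the rate $O(\mu)$.

(3) If $g$ is unbounded on $\partial\Omega$, minimizers need not exist. The displacements still converge for every $g\in H^1(\Omega)$ for which strong duality is attained for all $f\in L^2(\Omega)$ and all $\mu\ge0$.

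Boundedness of $g$ on $\partial\Omega$ is not listed as a hypothesis in [4]. It is nevertheless necessary for Theorem 3.3(1) there, which asserts that the maximizer belongs to $L^\infty(\Omega)$. Thus (1) and (2) cover every case in which Theorems 3.3–3.5 of [4] can hold together. Item (3) shows that Theorem 3.5 holds for any $g$ for which the duality theorems defining its minimizers hold.

The individual tools are classical. The midpoint argument is the one in the Hilbert projection theorem. Kraus, Nakov, and Repin [6] use the midpoint inequality and the duality-gap identity for a posteriori estimates for the PB equation. The completion of the square also appears, for radial functions, in the appendix of [4]. Comparison with a truncation is used in [8, 9], after subtracting a bounded solution of a linear interface problem. We truncate the maximizer itself and estimate its level sets as in Stampacchia [11], using the differential inequality of Ladyzhenskaya and Ural'tseva [7, Chapter 2, Lemma 5.1]. This avoids the linear regularity theory used in [9], as well as the Brezis–Browder theorem and the iteration lemma used in [6]. First-order rates for quadratic penalties are familiar from linear problems [1]. Our contribution is to arrange these tools into a short and complete proof. All comparisons refer to the manuscript [4]; we have not consulted the later article [5].

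The paper is arranged as follows. In section 2, we fix the setting and treat in turn the potentials, the duality, and the displacements. In Appendix, which section 2 does not use, we consider unbounded boundary data.

## 2 The Penalty Method for LTPB Electrostatics and Its Convergence

### 2.1 Assumptions and notation

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, partitioned up to a null set into measurable sets $\Omega_-$ and $\Omega_+$. Let $\varepsilon$ be measurable and bounded between two positive constants. Let $f\in L^2(\Omega)$ and $g\in H^1(\Omega)$, and set $H^1_g(\Omega)=g+H_0^1(\Omega)$. Let $B\in C^2(\mathbb R)$ be convex with $B\ge B(0)=0$. These assumptions include those of [4]. Where indicated, we also assume that for some $k_0\ge0$

$$|g|\le k_0\qquad\text{a.e. on }\partial\Omega. \tag{G}$$

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\|u\|_\varepsilon^2=\int_\Omega\varepsilon|\nabla u|^2dx$. By the Poincaré and Sobolev inequalities, there is $S>0$ such that

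$$\|u\|_{H^1(\Omega)}+\|u\|_6\le S\|u\|_\varepsilon\qquad\forall u\in H_0^1(\Omega). \tag{2.1}$$

The space $H(\mathrm{div},\Omega)$ consists of the fields $D\in[L^2(\Omega)]^3$ with $\nabla\cdot D\in L^2(\Omega)$, and carries the graph norm. The boundary integral in (1.2) is the usual trace pairing, which satisfies Green's formula [3, Chapter I, §2]:

$$\int_{\partial\Omega}gD\cdot n\,dS=\int_\Omega(D\cdot\nabla\phi+\phi\,\nabla\cdot D)\,dx\qquad\forall\phi\in H_g^1(\Omega). \tag{2.2}$$

To treat the constrained and penalized problems together, define for $\mu\ge0$

$$B_\mu(x,s)=\chi_+(x)B(s)+\chi_-(x)\frac{\mu s^2}{2}.$$

We suppress $x$, and denote by $B_\mu'$ and $B_\mu^*$ the derivative and the Legendre transform in $s$. Both $B_\mu$ and $B_\mu^*$ are nonnegative. On $\Omega_-$, we have $B_\mu^*(\xi)=\xi^2/(2\mu)$ if $\mu>0$, while $B_0^*(\xi)$ is $0$ for $\xi=0$ and $+\infty$ otherwise. For $\phi\in H^1_g(\Omega)$ and $D\in H(\mathrm{div},\Omega)$, set

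$$I_\mu[\phi]=-\frac12\|\phi\|_\varepsilon^2+\int_\Omega[f\phi-B_\mu(\phi)]\,dx,$$

$$J_\mu[D]=\int_\Omega\Big[\frac{|D|^2}{2\varepsilon}+B_\mu^*(f-\nabla\cdot D)\Big]dx+\int_{\partial\Omega}gD\cdot n\,dS.$$

For $\mu>0$ these are the functionals (1.3). For $\mu=0$ we have $I_0=I_\Gamma$, while $J_0$ equals $J_\Gamma$ on $V_\Gamma$ and $+\infty$ elsewhere. We denote $E_\mu=\sup_{H_g^1(\Omega)}I_\mu$.

The Euler–Lagrange equation of $I_\mu$ is

$$-\nabla\cdot\varepsilon\nabla\phi+B_\mu'(\phi)=f\qquad\text{in }\Omega. \tag{2.3}$$

A *weak solution* is a function $\phi\in H^1_g(\Omega)$ with $B'_\mu(\phi)\in L^1(\Omega)$ that satisfies (2.3) when tested against all of $H_0^1(\Omega)\cap L^\infty(\Omega)$. If $B'_\mu(\phi)\in L^2(\Omega)$, then by density the test space can equivalently be $C_c^\infty(\Omega)$ or $H_0^1(\Omega)$.

Finally, let $T_k(s)=\max\{-k,\min\{s,k\}\}$. Recall that $T_k$ acts on $H^1(\Omega)$, commutes with the trace, and satisfies $\nabla T_k(u)=\chi_{\{|u|\le k\}}\nabla u$. Under (G), the function $T_{k_0}(g)$ is a bounded element of $H_g^1(\Omega)$, so that $E_0>-\infty$.

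### 2.2 The potentials and their convergence

We begin with the maximizers. Condition (G) is needed only in part (2).

**Theorem 2.1.** *Assume $E_0>-\infty$, as is the case under* (G).

(1) *For each $\mu\ge0$, the functional $I_\mu$ has a unique maximizer $\phi_\mu\in H_g^1(\Omega)$.*

(2) *Under* (G), *there is $M$ independent of $\mu$ such that $\|\phi_\mu\|_\infty\le M$. Moreover, $\phi_\mu$ is the unique weak solution of* (2.3).

(3) *The value $E_\mu$ is nonincreasing in $\mu$, and for all $\mu>0$*

$$\|\phi_\mu-\phi_0\|_{H^1(\Omega)}\le4S^2\|\phi_0\|_2\,\mu,\qquad 0\le E_0-E_\mu\le\tfrac12\|\phi_0\|_2^2\,\mu.$$

*Proof.* (1) The functionals $I_\mu$ and $I_0$ are finite at the same points, so $E_\mu>-\infty$. Also, $E_\mu<\infty$ by $B_\mu\ge0$ and (2.1) applied to $\phi-g$. For $\phi,\psi\in H_g^1(\Omega)$, the parallelogram law and the convexity of $B_\mu$ give

$$E_\mu\ge I_\mu\Big[\frac{\phi+\psi}2\Big]\ge\frac{I_\mu[\phi]+I_\mu[\psi]}2+\frac18\|\phi-\psi\|_\varepsilon^2.$$

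Hence

$$\tfrac14\|\phi-\psi\|_\varepsilon^2\le(E_\mu-I_\mu[\phi])+(E_\mu-I_\mu[\psi]). \tag{2.4}$$

So there is at most one maximizer, and every maximizing sequence is Cauchy in $H^1(\Omega)$. Its limit is a maximizer, because $I_\mu$ is upper semicontinuous on $H^1_g(\Omega)$ by Fatou's lemma.

(2) For $k\ge k_0$, let $\psi=T_k(\phi_\mu)\in H_g^1(\Omega)$ and $v=\phi_\mu-\psi\in H_0^1(\Omega)$. Then $\nabla\psi\cdot\nabla v=0$. Also $B_\mu(\psi)\le B_\mu(\phi_\mu)$, since $B_\mu$ is convex and minimized at $0$. Therefore

$$0\le I_\mu[\phi_\mu]-I_\mu[\psi]\le-\frac12\|v\|_\varepsilon^2+\int_\Omega fv\,dx. \tag{2.5}$$

The function $v$ vanishes outside $\{|\phi_\mu|>k\}$. Let $a(k)$ be the measure of this set, and put $K=1+2S^2\|f\|_2$. By (2.1), (2.5), and Hölder's inequality, $\|v\|_6^2\le K\|v\|_6\,a(k)^{1/3}$. Consequently,

$$y(k):=\int_k^\infty a(t)\,dt=\|v\|_1\le\|v\|_6\,a(k)^{5/6}\le Ka(k)^{7/6}. \tag{2.6}$$

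Let $M=k_0+7K|\Omega|^{1/6}$, and suppose that $y(M)>0$. On $[k_0,M]$, the function $y$ is then positive and Lipschitz with $y'=-a$ a.e., so (2.6) gives $(y^{1/7})'\le-K^{-6/7}/7$ a.e. Integrating, and using (2.6) at $k_0$, we get

$$y(M)^{1/7}\le y(k_0)^{1/7}-K^{1/7}|\Omega|^{1/6}\le0,$$

a contradiction. Thus $y(M)=0$, that is, $|\phi_\mu|\le M$ a.e.

Since $\phi_\mu$ is bounded, we may differentiate $I_\mu[\phi_\mu+t\eta]$ at $t=0$ for $\eta\in C_c^\infty(\Omega)$, which gives (2.3). If $\phi$ is another weak solution, put $w=\phi-\phi_\mu$ and test the difference of the two equations with $\tanh w$. As $B_\mu'$ is nondecreasing, we obtain $\int_\Omega\varepsilon|\nabla w|^2\operatorname{sech}^2w\,dx\le0$. So $w=0$.

(3) Apply (2.4) to $\phi_\mu$ and $\phi_0$. Using $I_0[\phi_\mu]\le I_0[\phi_0]$ and $s^2-t^2\le2s(s-t)$, we find

$$\frac14\|\phi_\mu-\phi_0\|_\varepsilon^2\le I_\mu[\phi_\mu]-I_\mu[\phi_0]\le\frac\mu2\int_{\Omega_-}(\phi_0^2-\phi_\mu^2)\,dx\le\mu\|\phi_0\|_2\|\phi_\mu-\phi_0\|_2. \tag{2.7}$$

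By (2.1), this is the first estimate. Since $I_\mu$ is nonincreasing in $\mu$, so is $E_\mu$. Finally, $E_\mu\ge I_\mu[\phi_0]\ge E_0-\frac\mu2\|\phi_0\|_2^2$. □

### 2.3 Duality and convergence of the displacements

The next theorem contains both the penalized duality of [4] and, for $\mu=0$, the constrained duality of [2].

**Theorem 2.2.** *Let $\mu\ge0$.*

(1) Weak duality. *The inequality $I_\mu[\phi]\le J_\mu[D]$ holds for all $\phi\in H_g^1(\Omega)$ and $D\in H(\mathrm{div},\Omega)$.*

(2) Strong duality. *Under* (G), *the field $D_\mu:=-\varepsilon\nabla\phi_\mu$ belongs to $H(\mathrm{div},\Omega)$ and is the unique minimizer of $J_\mu$, and $J_\mu[D_\mu]=E_\mu$. In particular, $D_0$ is the unique minimizer of $J_\Gamma$ over $V_\Gamma$.*

*Proof.* Write $\rho=f-\nabla\cdot D$. Inserting (2.2) and completing the square, we have

$$J_\mu[D]-I_\mu[\phi]=\int_\Omega\frac{|D+\varepsilon\nabla\phi|^2}{2\varepsilon}\,dx+\int_\Omega\big[B_\mu(\phi)+B_\mu^*(\rho)-\rho\phi\big]dx, \tag{2.8}$$

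where both sides may be $+\infty$. By the definition of $B_\mu^*$, the last integrand is nonnegative, and it vanishes exactly where $\rho=B_\mu'(\phi)$. This proves (1).

Under (G), Theorem 2.1(2) gives

$$f-\nabla\cdot D_\mu=B_\mu'(\phi_\mu)\in L^2(\Omega). \tag{2.9}$$

So $D_\mu\in H(\mathrm{div},\Omega)$, and both integrals in (2.8) vanish at $(\phi_\mu,D_\mu)$. Hence $J_\mu[D_\mu]=E_\mu$. Taking $\phi=\phi_\mu$ in (2.8) now shows that $J_\mu[D]>E_\mu$ for every $D\ne D_\mu$. □

We can now prove the convergence of the penalty method.

**Theorem 2.3.** *Assume* (G). *There is $C$ independent of $\mu$ such that, for all $\mu>0$,*

$$\|D_\mu-D_0\|_{H(\mathrm{div},\Omega)}\le C\mu,\qquad 0\le\min_{V_\Gamma}J_\Gamma-\min_{H(\mathrm{div},\Omega)}J_\mu\le C\mu.$$

*Moreover, $\min J_\mu$ is nondecreasing as $\mu$ decreases to $0$.*

*Proof.* Let $\Lambda=\max_{[-M,M]}B''$. By (2.9) and $|\phi_\mu|,|\phi_0|\le M$, we have a.e. in $\Omega$

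$$|D_\mu-D_0|=\varepsilon|\nabla(\phi_\mu-\phi_0)|,\qquad|\nabla\cdot(D_\mu-D_0)|\le\Lambda|\phi_\mu-\phi_0|+M\mu.$$

Since $\min J_\mu=E_\mu$, all the assertions follow from Theorem 2.1(3). □

We note that, by (2.9), the penalty error is exactly

$$\int_{\Omega_-}|\nabla\cdot D_\mu-f|^2dx=\mu^2\int_{\Omega_-}\phi_\mu^2\,dx.$$

Thus the rate in $H(\mathrm{div},\Omega)$ is sharp unless $\phi_0=0$ a.e. in $\Omega_-$. The formula also agrees with the slope $-2$ observed in [4, Figure 4].

## Appendix

Here we drop (G). The first part of the following proposition shows that $g\in H^1(\Omega)$ alone does not guarantee that the minimizers exist. The hypothesis of the second part is what Theorems 3.2 and 3.4 of [4] assert for the given $g$. Its proof adapts the standard argument for the continuity of positive operators on Banach lattices.

**Proposition A.1.** (1) *Let $\Omega=(0,1)^3$, let $\Omega_-$ be a ball with closure in $\Omega$, and let $f=0$, $B(s)=\cosh s-1$, and $g(x)=|x|^{-1/4}$. Then $g\in H^1(\Omega)$, but $\inf J_\mu=-\infty$ for every $\mu\ge0$.*

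(2) *Let $g\in H^1(\Omega)$. Suppose that, for every $f\in L^2(\Omega)$ and $\mu\ge0$, we have $E_\mu>-\infty$ and the conclusion of Theorem 2.2(2) holds. Then, for every such $f$, we have $D_\mu\to D_0$ in $H(\mathrm{div},\Omega)$ and $\min J_\mu\nearrow\min_{V_\Gamma}J_\Gamma$ as $\mu\searrow0$.*

*Proof.* (1) The function $|\nabla g|^2=|x|^{-5/2}/16$ is integrable, so $g\in H^1(\Omega)$. For small $r>0$, put $b=\exp(r^{-1/8})$ and $Q=(0,r)^2\times(0,1/b)\subset\Omega_+$. Define

$$D=b(1-bx_3)\chi_Q\,e_3,\qquad e_3=(0,0,1).$$

The normal component of $D$ vanishes on all faces of $Q$ except the bottom one, where $D\cdot n=-b$ and $g\ge(2r)^{-1/4}$. Hence $\nabla\cdot D=-b^2\chi_Q$ in $\Omega$, and $D\in V_\Gamma$. For $\xi\ge1$ we have $B^*(\xi)\le\xi\operatorname{arsinh}\xi\le\xi\ln(3\xi)$. Since $|Q|=r^2/b$, it follows that

$$J_\mu[D]\le br^2\Big[\tfrac12\|1/\varepsilon\|_\infty+\ln3+2r^{-1/8}-(2r)^{-1/4}\Big]\to-\infty\qquad\text{as }r\to0.$$

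(2) By hypothesis, (2.8) vanishes at $(\phi_\mu,D_\mu)$. So (2.9) holds, that is,

$$-\nabla\cdot\varepsilon\nabla\phi_\mu+\chi_+B'(\phi_\mu)=f-\mu\chi_-\phi_\mu,\qquad B'(\phi_\mu)\in L^2(\Omega_+). \tag{A.1}$$

In view of Theorem 2.1(3), it remains only to show that $B'(\phi_\mu)\to B'(\phi_0)$ in $L^2(\Omega_+)$. It suffices to do so along sequences with $\sum_j\mu_j<\infty$, since every sequence tending to $0$ has such a subsequence.

For such a sequence, Theorem 2.1(3) shows that $\phi_{\mu_j}\to\phi_0$ a.e. and that $h:=\sum_j\mu_j|\phi_{\mu_j}|\in L^2(\Omega)$. Let $\overline\phi$ and $\underline\phi$ be the maximizers for $\mu=0$ with $f$ replaced by $f+h$ and $f-h$, respectively. By hypothesis, they satisfy (A.1) with these right-hand sides. Testing the differences of the equations with the positive parts of $\phi_{\mu_j}-\overline\phi$ and $\underline\phi-\phi_{\mu_j}$ gives $\underline\phi\le\phi_{\mu_j}\le\overline\phi$. Hence

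$$B'(\underline\phi)\le B'(\phi_{\mu_j})\le B'(\overline\phi).$$

Both bounds lie in $L^2(\Omega_+)$, and dominated convergence completes the proof. □
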